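# Reward-Free Policy Space Compression at the Optimal Exponential Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A $\sigma$-compression of a policy space is a finite set of policies whose state-action distributions cover those of all the other policies within exponentiated 2-Rényi divergence $\sigma$. Mutti, Del Col and Restelli (2022) introduced this notion, together with an algorithm that has no bound on the size of its output. We determine how large a compression has to be. Every environment with $S$ states and $A$ actions admits a $\sigma$-compression of size $(\sigma/(\sigma-1))^{SA/2}$, and some environments require $(\sigma/(\sigma-1))^{S(A-1)/2}$ policies, in both cases up to lower-order factors. The exponential rate is therefore exact as $A$ grows. The upper bound is constructive: each representative maximizes a randomly weighted sum of log-probabilities, which is a single convex program. For every nonnegative reward, the same set also contains a policy that collects a $1/\sigma$ fraction of the optimal return. This improves the known sub-optimality guarantee from order $\sqrt{\sigma-1}$ to order $\sigma-1$.

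## 1 INTRODUCTION

An agent that will face many tasks in one environment can prepare a short list of policies before any reward is revealed. Mutti et al. (2022) formalized this idea as *policy space compression*. They ask that the state-action distribution of every policy be within Rényi divergence $\sigma$ of that of some listed policy. They show that such a list supports off-policy evaluation and approximate policy optimization for all rewards.

The value of a compression depends on its size, which their analysis leaves open. Their algorithm, PSCA, assumes that a compression exists and adds policies until a sufficient condition is met. A more recent geometric result of Compton et al. (2026) implies that, with $n$ state-action pairs, there is a $C_1$-compression of size $C_2^n$ for some absolute constants $C_1,C_2$. It does not identify the exact trade-off between size and accuracy. This paper addresses the following question:

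> *How many policies does a $\sigma$-compression need, and how can they be computed?*

We first state upper and lower bounds on the size, whose exponents match when the number of actions is large (Section 3). To prove the upper bound, we move to a stronger requirement, namely approximately minimizing a whole family of convex costs (Section 4). We then give a randomized planning algorithm that meets this requirement (Section 5). The stronger requirement also sharpens the guarantees of Mutti et al. (2022) for policy evaluation and policy optimization (Section 6). All proofs are in Appendix A.

## 2 PRELIMINARIES

Logarithms are natural unless a base is shown. For a nonnegative vector $y$ we write $|y|=\sum_x y_x$. We set $0/0=0$ and $a/0=\infty$ for $a>0$.

### 2.1 Controlled Markov Processes

A Controlled Markov Process (CMP) $\mathcal M$ has $S$ states, $A\ge2$ actions, a transition model $P$, an initial distribution $\mu$, and a discount $\gamma\in(0,1)$. A stationary Markov policy $\theta$ induces the distribution
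$$d_\theta(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(s_t=s,\,a_t=a).$$
The distributions induced by all such policies form the *flow polytope*, the set of $q\ge0$ that satisfy
$$\sum_a q(s,a)=(1-\gamma)\mu(s)+\gamma\sum_{s',a'}P(s\mid s',a')\,q(s',a')\qquad\text{for all }s.$$
A point $q$ of this polytope is induced by the policy $\pi(a\mid s)\propto q(s,a)$ (Puterman, 1994, Section 6.9).

Given a policy space $\Theta$, let $\Omega$ be the closed convex hull of $\{d_\theta:\theta\in\Theta\}$. Let $\mathcal X$ be the set of state-action pairs that some policy of $\Theta$ visits, and let $n=|\mathcal X|\le SA$. We view $\Omega$ as a subset of $\mathbb R^{\mathcal X}$, where it contains a strictly positive vector. We identify each point of $\Omega$ with a policy that induces it.

### 2.2 Policy Optimization and Importance Sampling

A reward $R$ with $|R|\le R_{\max}$ defines the return $J(\theta)=\langle R,d_\theta\rangle/(1-\gamma)$. We write $J^*=\sup_{\theta\in\Theta}J(\theta)$. From $N$ independent samples $x_i\sim q$, the importance sampling estimate of $J(\theta)$ is
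$$\widehat J(\theta/q)=\frac1{(1-\gamma)N}\sum_{i=1}^N\frac{d_\theta(x_i)}{q(x_i)}R(x_i).$$
The exponentiated 2-Rényi divergence is $D_2(p\|q)=\sum_x p_x^2/q_x$.

## 3 THE SIZE OF A POLICY SPACE COMPRESSION

**Definition 3.1** ($\sigma$-compression, after Mutti et al., 2022). A finite set $\mathcal C\subset\Omega$ is a $\sigma$-compression of $\Theta$ in $\mathcal M$ if $\min_{q\in\mathcal C}D_2(d_\theta\|q)\le\sigma$ for every $\theta\in\Theta$.

If $\{d_\theta:\theta\in\Theta\}$ is closed and convex, as it is for the space of all Markov policies, then the representatives are policies of $\Theta$. Our algorithm also returns policies of $\Theta$ for the tabular softmax space, because its representatives are strictly positive on $\mathcal X$. For other parameterizations they are Markov policies that may lie outside $\Theta$.

For $\sigma>1$ and $\delta\in(0,1)$, define
$$L=\log\frac{\sigma}{\sigma-1},\qquad U=1+\frac n\sigma,\qquad M=4U\,e^{\sqrt{U\log(2U)}}\Big(\frac{\sigma}{\sigma-1}\Big)^{n/2},$$
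$$K_\delta=\Big\lceil 8M\big((n+1)\log_2(13M)+\log_2(2/\delta)\big)\Big\rceil. \tag{1}$$

**Theorem 3.2** (Size of a Compression).

**(a)** For every finite CMP, every policy space, and every $\sigma>1$, there is a $\sigma$-compression of size at most $K_{1/2}$, where
$$\log K_{1/2}\le \frac n2L+\sqrt{U\log(2U)}+O\big(\log(2n+L)\big)$$
and the hidden constant is absolute.

**(b)** Let $S\ge1$, $A\ge2$, $m=S(A-1)+1$, and $1<\sigma\le m$. There is a CMP with $S$ states and $A$ actions in which every $\sigma$-compression of the space of all Markov policies has size at least
$$\sqrt{\frac{\sigma}{em}}\;\Big(\frac{\sigma}{\sigma-1}\Big)^{S(A-1)/2}.$$

Let $K^*(S,A,\sigma)$ be the size of the smallest $\sigma$-compression of the space of all Markov policies, in the worst CMP with $S$ states and $A$ actions. Since $L\ge1/\sigma$, we have $U\le1+nL$. The two bounds therefore give
$$\log K^*(S,A,\sigma)=(1+o(1))\,\frac{SA}{2}\,\log\frac{\sigma}{\sigma-1}\qquad\text{as }A\to\infty, \tag{2}$$
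uniformly over $S\ge1$ and $1<\sigma\le SA/\log^2(SA)$. For example, a 2-compression needs $2^{(1/2+o(1))SA}$ policies in the worst case, and this many suffice. The range of $\sigma$ in (2) is almost the whole nontrivial range, since one policy suffices when $\sigma\ge n$ (Section 5.1).

For fixed $A$, the leading terms of (a) and (b) differ by the factor $A/(A-1)\le2$. A supplementary bound, which adapts an argument of Compton et al. (2026), shows that (b) has the correct exponent as $\sigma\to1$ for every $A$.

**Proposition 3.3** (Fine Compressions). There is an absolute constant $C$ such that $K^*(S,A,\sigma)\le\big(C/(\sigma-1)\big)^{S(A-1)/2}$ for all $1<\sigma\le2$.

## 4 A REFORMULATION WITH INVERSE COSTS

For $c\in\mathbb R^{\mathcal X}_{\ge0}$, define the convex cost and its minimum
$$f_c(q)=\sum_x\frac{c_x}{q_x},\qquad f_c^*=\min_{p\in\Omega}f_c(p).$$
The minimum is attained and finite, because $f_c$ is lower semicontinuous and $\Omega$ is compact and has a positive point.

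**Definition 4.1** (Strong $\sigma$-compression). A finite set $\mathcal C\subset\Omega$ is a strong $\sigma$-compression if $\min_{q\in\mathcal C}f_c(q)\le\sigma f_c^*$ for every $c\ge0$.

For $p\in\Omega$, the choice $c_x=p_x^2$ gives $f_c(q)=D_2(p\|q)$ and $f_c^*\le f_c(p)=1$. Hence a strong $\sigma$-compression is a $\sigma$-compression. Other choices of $c$ account for a reward, as we will see in Section 6.

This formulation also changes how a compression is certified. PSCA stops on the basis of the upper bound $\max_p\min_{q\in\mathcal C}(\sum_xp_x/\sqrt{q_x})^2$ on the covering radius. In a CMP with one state, taking $p$ uniform and applying Jensen's inequality shows that this bound is at least $A$ for every $\mathcal C$. It thus certifies no $\sigma<A$ in that CMP. We will instead guarantee Definition 4.1 in advance, with high probability.

## 5 A PLANNING ALGORITHM WITH RANDOM WEIGHTS

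For a strictly positive weight vector $y\in\mathbb R^{\mathcal X}$, let
$$q(y)=\arg\max_{q\in\Omega}\ \sum_x y_x\log q_x. \tag{3}$$
The maximizer is unique, strictly positive, continuous in $y$, and unchanged when $y$ is multiplied by a positive scalar. For the space of all Markov policies, (3) is the standard weighted analytic center problem over the flow polytope.

> **Algorithm 1** (Compression with Random Weights)
>
> **Input:** the set $\Omega$, a radius $\sigma>1$, a confidence $\delta\in(0,1)$.
>
> For $k=1,\dots,K_\delta$:
> 1. draw independent standard Gaussians $(g_x)_{x\in\mathcal X}$ and set $Y_x=g_x^2$;
> 2. compute $q^k=q(Y)$ by solving (3).
>
> **Output:** the policies $\pi_k(a\mid s)\propto q^k(s,a)$.

The analysis has three steps. We establish two properties of (3), use them to show that one draw handles a fixed cost with probability greater than $1/M$, and then pass to all costs at once.

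### 5.1 Properties of a Representative

**Lemma 5.1** (Optimality and Monotonicity). Let $h_x(y)=y_x/q_x(y)$. Then:

1. $\sum_xp_x\,h_x(y)\le|y|$ for every $p\in\Omega$;
2. $h_x(y)$ is nondecreasing in $y_x$ when the other weights are fixed.

With unit weights, the first property gives $p\le n\,q(\mathbf 1)$ coordinatewise for all $p\in\Omega$. So $q(\mathbf 1)$ alone is a strong $n$-compression.

### 5.2 Handling One Cost

Fix $c\ne0$ and rescale it so that $f_c^*=1$. Let $p\in\Omega$ be a minimizer of $f_c$. Then $\omega_x=c_x/p_x$ defines a probability vector.

We compare the weights of Algorithm 1 with weights that are tilted towards $\omega$. For $b\ge0$ and $v>0$, consider the reciprocal inverse Gaussian density
$$w_{b,v}(y)=\frac1{\sqrt{2\pi vy}}\exp\Big(-\frac{(y-b)^2}{2vy}\Big),\qquad y>0.$$
Its mean is $b+v$, and for $b>0$ the mean of $1/y$ is exactly $1/b$. The density $w_{0,v}$ is that of $v$ times a squared standard Gaussian.

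For a parameter $\tau>1$, define the product laws
$$W=\bigotimes_x w_{\omega_x,\,(\tau-1)/n},\qquad Q=\bigotimes_x w_{0,\,\tau/n}.$$
Up to an irrelevant scale, $Q$ is the law used by Algorithm 1.

**Lemma 5.2** (Cost under the Tilted Law). $\ \mathbb E_W\big[f_c(q(Y))\big]\le\tau$.

This lemma is the central step. The representative must stay in $\Omega$, whose shape is arbitrary, and projecting the weights onto $\Omega$ can increase the cost for individual draws. The monotonicity in Lemma 5.1 shows that, on average, the constraint costs nothing beyond $\mathbb E_W|Y|=\tau$.

**Lemma 5.3** (Price of Tilting). Let $\Lambda=dW/dQ$. For every $z>0$,
$$W\Big(\log\Lambda>\frac n2\log\frac{\tau}{\tau-1}+z\Big)\le e^{-z^2\tau/n}.$$

**Proposition 5.4** (Success of One Draw). For every $c\ge0$, a single draw of Algorithm 1 satisfies $\Pr\big(f_c(q(Y))\le\sigma f_c^*\big)>1/M$.

### 5.3 Handling All Costs

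The cost $f_c(q)$ is linear in the vector $(1/q_x)_x$. The events in Proposition 5.4 are therefore halfspaces in these coordinates, and a moderate number of additional draws is enough to meet all of them.

**Theorem 5.5** (Correctness of Algorithm 1). With probability at least $1-\delta$, Algorithm 1 returns a strong $\sigma$-compression.

Exact solutions of (3) are not needed. If each program is solved by a point of $\Omega$ whose objective is within $\zeta\min_xY_x$ of the optimum, with $\zeta<1/2$, the theorem holds with $\sigma/(1-\sqrt{2\zeta})$ in place of $\sigma$.

## 6 GUARANTEES OF RL WITH A STRONG COMPRESSION

Throughout this section, $\mathcal C$ is a strong $\sigma$-compression. It is computed once, before the reward is known.

### 6.1 Policy Evaluation

For a target policy $\theta$ and a reward $R$, let
$$V^*=\min_{p\in\Omega}\sum_x\frac{d_\theta(x)^2R(x)^2}{p_x}.$$
This is the smallest second moment of an importance-weighted reward over all sampling policies in $\Omega$. It satisfies $V^*\le\mathbb E_{d_\theta}[R^2]\le R_{\max}^2$.

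**Theorem 6.1** (Policy Evaluation Error). For every $\theta\in\Theta$ and every $R$, there is $q\in\mathcal C$ such that, for all $\beta\in(0,1)$, with probability at least $1-\beta$,
$$\big|J(\theta)-\widehat J(\theta/q)\big|\le\frac1{1-\gamma}\sqrt{\frac{\sigma V^*}{\beta N}}.$$

Mutti et al. (2022) prove this bound with $R_{\max}^2$ in place of $V^*$. A strong compression competes with the best sampling policy for each task.

### 6.2 Policy Optimization

**Theorem 6.2** (Policy Optimization in $\mathcal C$). If $R\ge0$, then $\max_{q\in\mathcal C}J(q)\ge J^*/\sigma$. For any $R$ with $|R|\le R_{\max}$,
$$J^*-\max_{q\in\mathcal C}J(q)\le\frac{R_{\max}}{1-\gamma}\cdot2\Big(1-\frac1\sigma\Big).$$

Mutti et al. (2022) state the factor $\sqrt{\log\sigma}$ in place of $2(1-1/\sigma)$. Their application of Pinsker's inequality omits a constant, and the factor that their proof yields is $\sqrt{2\log\sigma}$. The correction is needed: with one state, two actions and rewards $\pm R_{\max}$, the uniform policy is a 2-compression whose factor is $1>\sqrt{\log2}$.

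Our factor never exceeds the corrected one, since $(1-e^{-t})^2\le t\int_0^te^{-2s}ds\le t/2$ for $t=\log\sigma$. It is quadratically smaller as $\sigma\to1$, and the multiplicative guarantee remains informative for large $\sigma$.

## 7 DISCUSSION AND CONCLUSION

We have shown that the worst-case size of a policy space compression grows at rate $\frac12\log\frac{\sigma}{\sigma-1}$ per state-action pair when the number of actions is large. Independent solutions of a randomly weighted convex program attain this rate, and they also improve the guarantees for downstream tasks.

### 7.1 Related Works

The problem and the downstream questions are due to Mutti et al. (2022). Molaei et al. (2024) study how many samples are needed to estimate the distributions of given representatives. Amortila et al. (2024) optimize a closely related coverage objective for a single mixture of policies.

The closest result on size is the ratio covering theorem of Compton et al. (2026), recalled in Appendix A.1. They apply it to approximate Pareto sets and to the Kullback–Leibler covers studied by Tang (2022). A ratio cover dominates each point coordinatewise, which is a stronger requirement than ours, so our result does not imply theirs. For Rényi compression, Theorem 3.2 replaces their absolute constants with the optimal rate.

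A classical volume argument offers another comparison (Rogers and Zong, 1997; Blum and Kalai, 1999). Every point of $p/\sigma+(1-1/\sigma)\Omega$ dominates $p/\sigma$, and this set holds a fraction $(1-1/\sigma)^{\dim\Omega}$ of the volume of $\Omega$. Uniform sampling from $\Omega$ thus leads to the exponent $S(A-1)L$. Our exponent $SAL/2$ equals it when $A=2$, is smaller for every $A\ge3$, and is asymptotically half of it. The use of $\varepsilon$-nets to turn such a probability bound into a cover appears in Naszódi (2019).

Several other ingredients are borrowed. Normalized squared Gaussians follow the Dirichlet$(1/2)$ prior of Krichevsky and Trofimov (1981). Maximizing a randomly weighted log-likelihood is the weighted likelihood bootstrap of Newton and Raftery (1994). The first part of Lemma 5.1 is the optimality condition for proportional fairness (Kelly et al., 1998). Random coding with a change of measure is standard in rate–distortion theory. To our knowledge, Lemma 5.2 and the matching rates in Theorem 3.2 are new.

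### 7.2 Limitations and Future Directions

For fixed $A$ and fixed $\sigma$, we have not closed the factor $A/(A-1)$ between the two exponents. It would disappear if $n$ could be replaced by $\dim\Omega+1$ in the leading term of Theorem 3.2(a), which we leave open. Our bounds concern the worst case, and a particular CMP may admit a much smaller compression than Algorithm 1 returns. Finally, we assume a known finite model, and for nonconvex parameterizations the representatives need not belong to $\Theta$.

## A PROOFS

### A.1 Proofs of Section 3

**Proof of Theorem 3.2(a).** Apply Theorem 5.5, proved in Appendix A.2, with $\delta=1/2$. The estimate of $\log K_{1/2}$ follows from (1), using $U\le n+1$ and $\log(13M)=O(n(1+L))$. ∎

The lower bound rests on an exact moment identity. Write $(a)_k=a(a+1)\cdots(a+k-1)$, with $(a)_0=1$. Let $\Delta_m$ be the probability simplex on $m$ points, and let $F(u,q)=\sum_{x=1}^m u_x^2/q_x$.

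**Lemma A.1.** For every integer $k\ge1$, there is a random vector $u\in\Delta_m$ such that, for all $q\in\mathbb R^m_{\ge0}$,
$$\mathbb E\big[F(u,q)^{-k}\big]=\frac{(1/2)_k}{(m/2)_k}\,|q|^k.$$

*Proof.* Draw nonnegative integers $\kappa_1,\dots,\kappa_m$ with sum $k$ from the Dirichlet-multinomial law
$$\Pr(\kappa)=\frac{k!}{\prod_x\kappa_x!}\cdot\frac{\prod_x(1/2)_{\kappa_x}}{(m/2)_k}.$$
Given $\kappa$, let $I=\{x:\kappa_x>0\}$. Draw $(u_x)_{x\in I}$ from the Dirichlet law with parameters $(2\kappa_x)_{x\in I}$, and set $u_x=0$ outside $I$.

For an integer $j\ge1$ and $a>0$,
$$\frac1{\Gamma(2j)}\int_0^\infty t^{2j-1}e^{-t^2/a}\,dt=\frac{a^j\,\Gamma(j)}{2\,\Gamma(2j)}=\frac{a^j}{4^j(1/2)_j}. \tag{4}$$
Suppose that $q_x>0$ on $I$. We evaluate
$$\int_{(0,\infty)^I}\ \prod_{x\in I}\frac{t_x^{2\kappa_x-1}e^{-t_x^2/q_x}}{\Gamma(2\kappa_x)}\,dt$$
in two ways. Applying (4) to each coordinate gives $4^{-k}\prod_xq_x^{\kappa_x}/(1/2)_{\kappa_x}$. Substituting $t=Tu$ with $T=|t|$, and then applying (4) once, gives
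$$\mathbb E\Big[\frac1{\Gamma(2k)}\int_0^\infty T^{2k-1}e^{-T^2F(u,q)}\,dT\ \Big|\ \kappa\Big]=\frac{\mathbb E[F(u,q)^{-k}\mid\kappa]}{4^k(1/2)_k}.$$
Hence
$$\mathbb E[F(u,q)^{-k}\mid\kappa]=(1/2)_k\prod_x\frac{q_x^{\kappa_x}}{(1/2)_{\kappa_x}}.$$
If $q_x=0$ for some $x\in I$, both sides vanish. Averaging over $\kappa$ and using the multinomial theorem completes the proof. ∎

**Lemma A.2.** Let $q^1,\dots,q^K\in\mathbb R^m_{\ge0}$ satisfy $|q^j|\le1$, and let $\sigma'>1$. Suppose that $\min_jF(u,q^j)\le\sigma'$ for all $u\in\Delta_m$. Then, for all $z\in[0,1)$,
$$K\ge(1-z)^{1/2}\,(1-z/\sigma')^{-m/2}.$$

*Proof.* For $k\ge1$ and every $u\in\Delta_m$, we have $(\sigma')^{-k}\le\sum_jF(u,q^j)^{-k}$. Taking expectations with Lemma A.1 gives
$$(m/2)_k\,(\sigma')^{-k}\le K\,(1/2)_k,$$
which also holds for $k=0$. Multiply by $z^k/k!$ and sum over $k$, using $\sum_k(a)_kz^k/k!=(1-z)^{-a}$. ∎

**Proof of Theorem 3.2(b).** Take states $1,\dots,S$, with initial state 1. In a state $s<S$, the first action moves to $s+1$ and the other actions stay in $s$. In state $S$, all actions stay. The set $\mathcal T$ of staying pairs has $(S-1)(A-1)+A=m$ elements.

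For $x\in\mathcal T$, let $p^x$ be induced by the policy that advances to the state of $x$ and then repeats $x$ forever. It puts mass at least $\gamma^{S-1}$ on $x$. For a probability vector $u$ on $\mathcal T$, the mixture $p=\sum_xu_xp^x$ lies in the flow polytope, so a Markov policy induces it. Moreover, for every distribution $q$,
$$D_2(p\|q)\ge\gamma^{2(S-1)}\sum_{x\in\mathcal T}\frac{u_x^2}{q_x}.$$
The restrictions to $\mathcal T$ of any $\sigma$-compression therefore satisfy the hypothesis of Lemma A.2 with $\sigma'=\sigma\gamma^{-2(S-1)}$.

Choose $z=1-(\sigma-1)/(m-1)\in[0,1)$. As $\gamma\to1$, the bound of Lemma A.2 tends to
$$(1-z)^{1/2}(1-z/\sigma)^{-m/2}=\sqrt{\frac\sigma m}\,\Big(\frac{\sigma}{\sigma-1}\Big)^{(m-1)/2}\Big(1-\frac1m\Big)^{(m-1)/2}.$$
The last factor is strictly larger than $e^{-1/2}$. The claim thus holds for every $\gamma$ sufficiently close to 1. ∎

**Proof of Proposition 3.3.** We use Theorem 3 of Compton et al. (2026). It states that there are absolute constants $C_1,C_2>1$ such that every compact convex set $B\subset\mathbb R^\ell_{\ge0}$ has a *ratio cover* of size at most $C_2^\ell$. This is a subset of $B$ that contains, for each $p\in B$, a point $q$ with $p\le C_1q$ coordinatewise.

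Let $d=S(A-1)$ and $\ell=SA\le2d$. The $S$ flow equations are linearly independent, so $\Omega\subset\mathbb R^\ell$ lies in an affine space of dimension $d$. Set $\eta=\sqrt{\sigma-1}/(1+\sqrt{C_1})$ and $H=\lceil\sqrt{C_1}/\eta\rceil$.

For each $r$ in a ratio cover of $\Omega$, partition $\{p\in\Omega:p\le C_1r\}$ according to the outcomes of the $\ell H$ tests $p_x\ge(j\eta)^2r_x$, for $j=1,\dots,H$. By the usual bound on sign patterns of affine functions in dimension $d$, there are at most
$$\sum_{i\le d}\binom{\ell H}{i}\le(2eH)^d$$
classes. Each class is convex, and any two points $p,q$ of its closure satisfy $|\sqrt{p_x}-\sqrt{q_x}|\le\eta\sqrt{r_x}$ for all $x$.

Now take a ratio cover of the closure of each class. If $p$ and $q$ lie in the same closure and $p\le C_1q$, then
$$D_2(p\|q)-1=\sum_{x:q_x>0}(\sqrt{p_x}-\sqrt{q_x})^2\Big(1+\sqrt{p_x/q_x}\Big)^2\le\eta^2\big(1+\sqrt{C_1}\big)^2=\sigma-1.$$
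The union of these covers is a $\sigma$-compression of size at most $C_2^{2\ell}(2eH)^d$. Since $\ell\le2d$ and $H=O(1/\sqrt{\sigma-1})$, the claim follows. ∎

### A.2 Proofs of Section 5

**Proof of Lemma 5.1.** Let $q=q(y)$ and $p\in\Omega$. The function $t\mapsto\sum_xy_x\log(q_x+t(p_x-q_x))$ on $[0,1]$ is maximized at $t=0$. Its derivative there is $\sum_xy_xp_x/q_x-|y|$, which must be nonpositive. This proves the first claim.

For the second claim, let $y'$ be obtained from $y$ by adding $t>0$ to coordinate $x$. Put $r_i=q_i(y')/q_i(y)$. The first claim, applied to $y$ with $p=q(y')$ and to $y'$ with $p=q(y)$, gives
$$\sum_iy_ir_i\le|y|,\qquad\sum_i\frac{y_i}{r_i}+\frac t{r_x}\le|y|+t.$$
Adding the two inequalities yields
$$\sum_iy_i\frac{(r_i-1)^2}{r_i}\le t\,\frac{r_x-1}{r_x}.$$
If $r_x>1$, keeping only the term $i=x$ gives $r_x\le1+t/y_x$. This inequality is trivial if $r_x\le1$. In both cases $r_x\le y'_x/y_x$, which is equivalent to $h_x(y')\ge h_x(y)$. ∎

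The next two proofs use the classical integral
$$\int_0^\infty y^{-1/2}e^{-\alpha/y-\beta y}\,dy=\sqrt{\pi/\beta}\;e^{-2\sqrt{\alpha\beta}},\qquad\alpha\ge0,\ \beta>0. \tag{5}$$
With $\alpha=b^2/(2v)$ and $\beta=1/(2v)$, it shows that $w_{b,v}$ integrates to one. Differentiating the logarithm of (5) in $\beta$ and in $\alpha$ gives, for $Y\sim w_{b,v}$,
$$\mathbb E\,Y=b+v,\qquad\mathbb E[1/Y]=1/b\quad(\text{if }b>0). \tag{6}$$

**Proof of Lemma 5.2.** Fix $x$ with $c_x>0$. Then $p_x>0$ and $\omega_x>0$. Condition on the weights other than $Y_x$, which are independent of $Y_x$ under $W$.

By Lemma 5.1, $h_x(Y)$ is a nonnegative nondecreasing function of $Y_x$, whereas $1/Y_x$ is nonnegative and decreasing. Chebyshev's association inequality states that the mean of the product of two such functions is at most the product of their means. Applying it conditionally, and then using (6), we obtain
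$$\mathbb E_W\Big[\frac{c_x}{q_x(Y)}\Big]=c_x\,\mathbb E_W\Big[\frac{h_x(Y)}{Y_x}\Big]\le\frac{c_x}{\omega_x}\,\mathbb E_W[h_x(Y)]=p_x\,\mathbb E_W[h_x(Y)].$$
The resulting inequality is trivial when $c_x=0$. Summing over $x$, and using the first part of Lemma 5.1 and (6),
$$\mathbb E_W\big[f_c(q(Y))\big]\le\mathbb E_W\sum_xp_xh_x(Y)\le\mathbb E_W|Y|=\sum_x\Big(\omega_x+\frac{\tau-1}n\Big)=\tau.\qquad∎$$

**Proof of Lemma 5.3.** Put $v=(\tau-1)/n$, $s=\tau/n$, $\lambda=1/\tau$, and $\rho=1-\lambda$. Then $v/s=\rho$ and $1/v=n\lambda/\rho$.

Fix $\eta>0$. Applying (5) with $\alpha=(1+\eta)b^2/(2v)$ and $\beta=(1+\eta\lambda)/(2v)$ gives
$$\int_0^\infty w_{b,v}^{1+\eta}\,w_{0,s}^{-\eta}\,dy=\rho^{-\eta/2}(1+\eta\lambda)^{-1/2}\exp\Big(\frac bv\,G\Big),$$
where $G=1+\eta-\sqrt{(1+\eta)(1+\eta\lambda)}$. Take the product over $b=\omega_x$. Since $|\omega|=1$,
$$\log\mathbb E_W\Lambda^\eta=\frac{\eta n}2\log\frac1\rho-\frac n2\log(1+\eta\lambda)+\frac{n\lambda}{\rho}\,G.$$
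We bound the last two terms with $\log(1+t)\ge t-t^2/2$ and with
$$G=\frac{\eta\rho}2+\frac12\Big(\sqrt{1+\eta}-\sqrt{1+\eta\lambda}\Big)^2\le\frac{\eta\rho}2+\frac{\eta^2\rho^2}8.$$
The two terms $\pm n\lambda\eta/2$ cancel, which leaves
$$\log\mathbb E_W\Lambda^\eta\le\frac{\eta n}2\log\frac1\rho+n\lambda\eta^2\Big(\frac\lambda4+\frac\rho8\Big)\le\frac{\eta n}2\log\frac{\tau}{\tau-1}+\frac{n\eta^2}{4\tau}.$$
Markov's inequality for $\Lambda^\eta$, with $\eta=2z\tau/n$, completes the proof. ∎

**Proof of Proposition 5.4.** The case $c=0$ is trivial, so assume $f_c^*=1$. Choose $\tau=\sigma(n+1)/(n+\sigma)$, which lies in $(1,\sigma)$. Direct substitution gives
$$\frac{\tau-1}{\sigma-1}=1-\frac1U,\qquad\frac{\tau}{\tau-1}=\frac{\sigma}{\sigma-1}\Big(1+\frac1n\Big),\qquad\frac n\tau\le U. \tag{7}$$

Let $Z=f_c(q(Y))$. Because $q(Y)\in\Omega$, we have $Z\ge1$. Lemma 5.2, Markov's inequality for $Z-1$, and (7) give $W(Z\le\sigma)\ge1/U$.

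Let $z=\sqrt{U\log(2U)}$. By Lemma 5.3 and (7),
$$W\Big(\log\Lambda>\frac{nL}2+\frac12+z\Big)\le e^{-z^2/U}=\frac1{2U}.$$
Hence the event $E=\{Z\le\sigma,\ \log\Lambda\le nL/2+1/2+z\}$ has $W(E)\ge1/(2U)$. Changing measure,
$$Q(Z\le\sigma)\ge\mathbb E_W\big[\Lambda^{-1}\mathbf 1_E\big]\ge\frac{e^{-nL/2-z}}{2\sqrt e\,U}>\frac1M.$$
Since $q(y)$ is invariant under scaling of $y$, the law of $q(Y)$ under $Q$ is its law in Algorithm 1. ∎

**Proof of Theorem 5.5.** We use the $\varepsilon$-net theorem of Blumer et al. (1989) for halfspaces of $\mathbb R^n$, whose VC dimension is $n+1$. It states that, for any distribution on $\mathbb R^n$, if
$$K\ge\max\Big\{\frac4\varepsilon\log_2\frac2\delta,\ \frac{8(n+1)}\varepsilon\log_2\frac{13}\varepsilon\Big\},$$
then with probability at least $1-\delta$ a sample of $K$ independent points meets every closed halfspace of probability greater than $\varepsilon$.

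Apply this to the points $\xi^k=(1/q^k_x)_x$, with $\varepsilon=1/M$. By (1), $K_\delta$ meets the requirement on $K$. By Proposition 5.4, every halfspace $\{\xi:\langle c,\xi\rangle\le\sigma f_c^*\}$ with $c\ge0$ and $c\ne0$ has probability greater than $1/M$. With probability at least $1-\delta$, each of them contains some $\xi^k$. This is Definition 4.1.

It remains to prove the statement on inexact solutions. Let $\tilde q\in\Omega$ be within $\zeta\min_xy_x$ of the optimum of (3), and put $r_x=\tilde q_x/q_x(y)$. By Lemma 5.1, $\sum_xy_x(r_x-1)\le0$, so
$$\sum_xy_x(r_x-1-\log r_x)\le-\sum_xy_x\log r_x\le\zeta\min_xy_x.$$
Every term on the left is nonnegative, and $r-1-\log r\ge(1-r)^2/2$ for $0<r\le1$. Hence $r_x\ge1-\sqrt{2\zeta}$ for all $x$. It follows that $f_c(\tilde q)\le f_c(q(y))/(1-\sqrt{2\zeta})$ for every $c\ge0$. ∎

### A.3 Proofs of Section 6

**Proof of Theorem 6.1.** Take $c_x=d_\theta(x)^2R(x)^2$, so that $f_c^*=V^*$. Choose $q\in\mathcal C$ with $f_c(q)\le\sigma V^*$. Since this cost is finite, $q_x>0$ wherever $d_\theta(x)R(x)\ne0$, and the estimator is unbiased. Its variance is at most $f_c(q)/((1-\gamma)^2N)$. Chebyshev's inequality gives the claim. ∎

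**Proof of Theorem 6.2.** Let $r\ge0$ be a reward, and let $p$ maximize $\langle r,p\rangle$ over $\Omega$. By linearity, this maximum equals the supremum of $\langle r,d_\theta\rangle$ over $\Theta$.

Take $c_x=r_xp_x^2$. Then $f_c^*\le f_c(p)=\langle r,p\rangle$, so some $q\in\mathcal C$ has $f_c(q)\le\sigma\langle r,p\rangle$. By the Cauchy–Schwarz inequality,
$$\langle r,p\rangle^2\le\Big(\sum_x\frac{r_xp_x^2}{q_x}\Big)\langle r,q\rangle\le\sigma\,\langle r,p\rangle\,\langle r,q\rangle.$$
Hence $\langle r,q\rangle\ge\langle r,p\rangle/\sigma$, which is the first claim.

For the second claim, take $r=R+R_{\max}$. This shift does not change differences of returns, and $\langle r,p\rangle\le2R_{\max}$. Therefore
$$(1-\gamma)\big(J^*-J(q)\big)=\langle r,p-q\rangle\le\Big(1-\frac1\sigma\Big)\langle r,p\rangle\le2R_{\max}\Big(1-\frac1\sigma\Big).\qquad∎$$
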